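# The Minimax Width of Simultaneous Confidence Intervals from Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Lou, Wei and Wu build $t$-intervals from $K$ independent runs of a stochastic algorithm and propose the Bonferroni correction for covering $m$ functionals at once. We determine how far this can be improved. At noncoverage level $\alpha\le 1/K$, no method based on the $K$ outputs has smaller worst-case expected width than the $t$-intervals with Šidák's correction. For every odd $K\ge3$ this lower bound is attained, because Šidák's correction is valid under every covariance matrix even though each coordinate has its own variance estimate. This settles, for all even degrees of freedom, a question that goes back to Dunn (1958). For even $K\ge4$, the bound is attained up to a factor $1+O(m^{-(K-2)/(K-1)})$. The optimal width grows like $m^{1/(K-1)}$. The main tool is a sharp volume version of Ball's complex plank theorem, which we prove by counting polynomials.

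## 1 Introduction

Let $x^*\in\mathbb R^d$ minimize $F(x)=\mathbb E f(x,\xi)$, and suppose it is estimated from a data stream by a method such as averaged stochastic gradient descent (ASGD). Zhu et al. [1] divide the stream among $K$ independent runs, recommending $K\approx6$. The spread of the $K$ outputs gives a $t$-interval for any linear functional $\upsilon^\top x^*$, at almost no computational cost.

One of their motivations for studying very high confidence levels is multiplicity. Given directions $\upsilon_1,\dots,\upsilon_m$, one wants intervals with

$$
\mathbb P\big(\upsilon_j^\top x^*\in \widehat{\mathrm{CI}}_j\ \text{ for all } j\le m\big)\ge 1-\alpha, \tag{1}
$$

and they propose to construct each interval at level $1-\alpha/m$. For fixed $K$, the critical value then grows as a power of $m$. With known variances it would grow as $\sqrt{2\log m}$.

One could hope to do better by replacing the union bound, exploiting correlations, or pooling variance information across coordinates. In this paper we find the smallest worst-case width that any such method can achieve.

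### 1.1 Background: existing simultaneous intervals

The outputs of the runs are asymptotically Gaussian, with an unknown covariance matrix. Three classical constructions address this model.

- **Hotelling's ellipsoid** requires $K>d$, which rules it out when there are few runs and many parameters.
- **Bonferroni's correction** is always valid, but is conservative even for independent coordinates.
- **Šidák's correction** uses the level $(1-\alpha)^{1/m}$, which is exact under independence. Whether it remains valid under dependence is a question that goes back to Dunn [2]. Šidák [3] proved that it does when the variances are known, or when all coordinates share one variance estimate.

Parallel runs give a different variance estimate for each coordinate. For this case Halperin [4] proved validity when $m=2$. Scott [5] published a general proof, but it used an inequality that Šidák [6] showed to be false. Later results impose structure on the correlation matrix [6, 7, 8]. Royen's theorem [9] does not apply: it bounds the probability that dependent chi-square variables are all small, whereas here they must all be large. We know of no earlier proof for arbitrary correlations and arbitrary $m$.

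On optimality, He and Lam [10] show that for a single functional, the $t$-interval from $K$ runs is asymptotically shortest among homogeneous unbiased intervals. The recent paper [11] studies optimal simultaneous widths under moment conditions as the number of observations grows. Here the number of replicates is fixed, $m$ is arbitrary, and neither equivariance nor unbiasedness is imposed.

### 1.2 Contribution

- **A lower bound for all methods.** Every method based on the $K$ outputs that satisfies (1) has worst-case width at least that of Šidák's $t$-intervals (Theorem 3). The rate $m^{1/(K-1)}$ persists when the variances take only two known values (Theorem 4).
- **A matching upper bound.** Šidák's correction is valid for every covariance matrix when $K$ is odd. A slightly larger explicit critical value is valid for even $K\ge4$ (Theorem 2). This gives the exact minimax width for odd $K$, and its exact asymptotic constant for all $K\ge3$.
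- **A sharp plank inequality.** We find the least possible volume left uncovered by complex planks of given widths. Consequently, multivariate chi-square vectors with even degrees of freedom are positively upper orthant dependent (Theorem 1).

## 2 Simultaneous inference with parallel runs

### 2.1 The Gaussian model

Let $\hat x_n^{(k)}$ be the output of run $k$ after $n$ steps, and put $X^{(k)}_j=\upsilon_j^\top\hat x_n^{(k)}$ and $\mu_j=\upsilon_j^\top x^*$. We work in the model

$$
X^{(1)},\dots,X^{(K)}\ \text{ i.i.d. }\ \mathcal N(\mu,\Sigma),\qquad \mu\in\mathbb R^m,\quad \sigma_j^2:=\Sigma_{jj}>0. \tag{2}
$$

The matrix $\Sigma$ may be singular, so $m$ may exceed $d$.

Model (2) is the limit for any asymptotically normal algorithm. It also occurs exactly. Take $f(x,\xi)=\|x-\xi\|^2/2$ with $\xi\sim\mathcal N(x^*,S)$, and step sizes $\eta_i=i^{-\beta}$. This problem satisfies Assumptions 1–3 of [1]. Since $\eta_1=1$, the ASGD output is a fixed convex combination of the data, and its law is $\mathcal N(x^*,v_nS)$ for a known $v_n>0$. Taking $d=m$ and the coordinate directions, lower bounds in (2) therefore hold for parallel ASGD at every $n$.

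### 2.2 Choice of the critical value

Let $\nu=K-1$. Write $\bar X_j$ and $s_j^2$ for the sample mean and the unbiased sample variance of coordinate $j$, and set

$$
T_j=\frac{\sqrt K(\bar X_j-\mu_j)}{s_j},\qquad 
\widehat{\mathrm{CI}}_j(c)=\Big[\bar X_j-\frac{c\,s_j}{\sqrt K},\ \bar X_j+\frac{c\,s_j}{\sqrt K}\Big]. \tag{3}
$$

Each $T_j$ has the $t_\nu$ distribution. For $c>0$ define

$$
G(c)=\mathbb P(|T_j|\le c),\qquad p(c)=1-G(c),\qquad q(c)=\mathbb P(\nu\chi_1^2>c^2\chi^2_{\nu-1}),
$$

where the two chi-square variables are independent. The Bonferroni and Šidák critical values $c_B$ and $c_S$ solve

$$
p(c_B)=\alpha/m,\qquad G(c_S)^m=1-\alpha .
$$

> **Algorithm 1: Simultaneous parallel inference** ($K\ge3$)
>
> 1. Perform $K$ independent runs and compute $\bar X_j$ and $s_j$ for each $j$.
> 2. If $K$ is odd, set $c_+=c_S$. If $K$ is even, solve $p(c_+)=\{1-q(c_S)\}\,p(c_S)$.
> 3. Report $\widehat{\mathrm{CI}}_j(c_+)$ for $j=1,\dots,m$.

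### 2.3 Competing methods

A *method* is any measurable, possibly randomized, rule that maps $X^{(1)},\dots,X^{(K)}$ to $m$ bounded intervals. Each interval may depend on all coordinates. A method is *valid* if its simultaneous coverage is at least $1-\alpha$ for every $(\mu,\Sigma)$ in (2).

Let $w_1,\dots,w_m$ be the half-widths. We define the *width* of a method as

$$
\mathcal W=\sup_{\mu,\Sigma}\ \frac1m\sum_{j=1}^m\frac{\sqrt K\,\mathbb E w_j}{\mathbb E s_j}. \tag{4}
$$

With this normalization, the intervals (3) have width exactly $c$. The *minimax width* $\mathcal W^*$ is the infimum of $\mathcal W$ over valid methods.

## 3 Theoretical guarantee

Šidák's Gaussian inequality handles the numerators of the $T_j$. We first establish the inequality needed for the denominators, and then state the coverage and optimality results. All proofs are in Appendix A.

### 3.1 An orthant inequality for the variance estimates

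**Theorem 1.**

*(a) Let $r\ge2$, let $u_1,\dots,u_m$ be unit vectors in $\mathbb C^r$, and let $\omega$ be uniform on the unit sphere of $\mathbb C^r$. If $a_j\ge0$ and $\sum_j a_j<1$, then*

$$
\mathbb P\big(|\langle\omega,u_j\rangle|^2\ge a_j\ \text{ for all } j\big)\ \ge\ \Big(1-\sum_{j=1}^m a_j\Big)^{r-1}. \tag{5}
$$

*(b) Let $Y^{(1)},\dots,Y^{(2k)}$ be i.i.d. $\mathcal N(0,R)$, where $R$ is any $m\times m$ correlation matrix and $k\ge1$. Put $Q_j=\sum_{l=1}^{2k}(Y_j^{(l)})^2$. For all nondecreasing $h_j:[0,\infty)\to[0,1]$,*

$$
\mathbb E\prod_{j=1}^m h_j(Q_j)\ \ge\ \prod_{j=1}^m\mathbb E\,h_j(Q_j). \tag{6}
$$

**Remark 1 (Complex planks).** Equality holds in (5) when the $u_j$ are orthonormal. Ball's complex plank theorem [12] says that the set in (5) is nonempty whenever $\sum_j a_j\le1$. It follows from (5) by compactness. The analogue of (6) for integer moments of complex Gaussians is due to Arias-de-Reyna [13]. Our proof uses the partial Bergman kernel of the polynomials that vanish to high order on hyperplanes. The decay of such kernels near the zero set is a known phenomenon in complex geometry [14, 15].

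**Remark 2 (One degree of freedom).** Inequality (6) fails with one degree of freedom, which is the error in [5] identified in [6]. For example, take jointly Gaussian standard variables with $Y_1+Y_2+Y_3=0$, and let $\epsilon=\mathbb P(|Y_1|<a)\to0$. Inclusion–exclusion gives

$$
\mathbb P\big(\min_j|Y_j|\ge a\big)=1-3\epsilon+\tfrac{3\sqrt3}{2}\epsilon^2+o(\epsilon^2),
$$

which is eventually below $(1-\epsilon)^3$. Our argument avoids this obstruction by treating the degrees of freedom in pairs.

### 3.2 Main results

**Theorem 2.** *In model (2), let $c_1,\dots,c_m>0$. If $K\ge3$ is odd, then*

$$
\mathbb P\big(|T_j|\le c_j\ \text{ for all } j\big)\ \ge\ \prod_{j=1}^m\mathbb P(|T_j|\le c_j). \tag{7}
$$

*If $K\ge4$ is even, then*

$$
\mathbb P\big(|T_j|\le c_j\ \text{ for all } j\big)\ \ge\ \exp\Big\{-\sum_{j=1}^m\frac{p(c_j)}{1-q(c_j)}\Big\}. \tag{8}
$$

*Consequently, Algorithm 1 is valid for every $K\ge3$.*

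**Remark 3 (General stochastic algorithms).** Suppose the runs are independent, $\sqrt n(\hat x_n^{(k)}-x^*)\Rightarrow\mathcal N(0,\Gamma)$, and $\upsilon_j^\top\Gamma\upsilon_j>0$ for each $j$. By the continuous mapping theorem, $(T_1,\dots,T_m)$ converges to its law under (2), which has continuous marginals. Hence the limiting simultaneous coverage of Algorithm 1 is at least $1-\alpha$.

The next theorem shows that nothing better is possible.

**Theorem 3.** *Let $K\ge2$, $m\ge1$ and $0<\alpha\le1/K$. Every valid method satisfies $\mathcal W\ge c_S$, even if $\Sigma$ is known to be diagonal. Therefore*

$$
\mathcal W^*=c_S\quad\text{for odd }K,\qquad\qquad c_S\le\mathcal W^*\le c_+\quad\text{for even }K\ge4 .
$$

*For fixed $K\ge3$ and $\alpha$, as $m\to\infty$,*

$$
\mathcal W^*=c_S\big\{1+O(m^{-(\nu-1)/\nu})\big\}\sim\Big(\frac{A_\nu\,m}{-\log(1-\alpha)}\Big)^{1/\nu},
\qquad A_\nu=\frac{2\,\Gamma(\frac{\nu+1}2)\,\nu^{\nu/2-1}}{\sqrt\pi\,\Gamma(\frac\nu2)}. \tag{9}
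$$

**Remark 4 (How far Bonferroni can be improved).** Since $c_B\sim(A_\nu m/\alpha)^{1/\nu}$, Theorem 3 gives

$$
\frac{\mathcal W^*}{c_B}\longrightarrow\Big(\frac{\alpha}{-\log(1-\alpha)}\Big)^{1/(K-1)} .
$$

For $K=6$ and $\alpha=0.05$ this limit is $0.995$. The intervals of [1] can thus be shortened by about half a percent, and in the worst case by no more.

The lower bound in Theorem 3 follows the classical invariance argument for minimax problems [16], and uses widely dispersed variances. The polynomial rate needs much less dispersion.

**Theorem 4.** *Let $K\ge2$ and $0<\alpha\le1/5$, and suppose $\rho=\{m/(60\alpha)\}^{1/\nu}>1$. Restrict both validity and the supremum in (4) to diagonal $\Sigma$ with every $\sigma_j\in\{1,\rho\}$. Then every valid method has $\mathcal W\ge\rho/8$.*

The reason is that, among many coordinates with large variance, a few have runs that nearly agree by chance. These cannot be distinguished from the coordinates with small variance.

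## 4 Numerical illustration

Table 1 evaluates the bounds for the number of runs recommended in [1]. All entries are normal or Student quantiles; no simulation is involved.

| $m$ | Šidák, known variances | Lower bound $c_S$ | Upper bound $c_+$ | Bonferroni $c_B$ |
|---|---|---|---|---|
| $10^2$ | 3.47 | 7.93 | 7.94 | 7.98 |
| $10^4$ | 4.56 | 20.49 | 20.49 | 20.59 |
| $10^6$ | 5.45 | 51.68 | 51.68 | 51.94 |

*Table 1: Critical values for $K=6$ and $\alpha=0.05$.*

With a million parameters, every valid method based on six outputs is, in the worst case, about nine times as wide as the known-variance intervals.

## 5 Discussion

Simultaneous inference from a fixed number of runs is cheap to compute, but its width is necessarily polynomial in the number of functionals. Avoiding this requires more runs, assumptions on the variances, or information beyond the $K$ outputs. Our lower bounds do not cover methods that use the full trajectories.

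We have not proved (7) for even $K$. For even $K\ge4$ the remaining gap in the minimax width vanishes at the rate in (9). For $K=2$ we obtain only $c_S\le\mathcal W^*\le c_B$.

## References

[1] W. Zhu, Z. Lou, Z. Wei and W. B. Wu. High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346.

[2] O. J. Dunn. Estimation of the means of dependent variables. *Ann. Math. Statist.* 29, 1958.

[3] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[4] M. Halperin. An inequality on a bivariate Student's "t" distribution. *J. Amer. Statist. Assoc.* 62, 1967.

[5] A. Scott. A note on conservative confidence regions for the mean of a multivariate normal. *Ann. Math. Statist.* 38, 1967.

[6] Z. Šidák. On probabilities of rectangles in multivariate Student distributions: their dependence on correlations. *Ann. Math. Statist.* 42, 1971.

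[7] K. Jogdeo. Association and probability inequalities. *Ann. Statist.* 5, 1977.

[8] S. Karlin and Y. Rinott. Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. *Ann. Statist.* 9, 1981.

[9] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[10] S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

[11] Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

[12] K. Ball. The complex plank problem. *Bull. London Math. Soc.* 33, 2001.

[13] J. Arias-de-Reyna. Gaussian variables, polynomials and permanents. *Linear Algebra Appl.* 285, 1998.

[14] B. Shiffman and S. Zelditch. Random polynomials with prescribed Newton polytope. *J. Amer. Math. Soc.* 17, 2004.

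[15] J. Ross and M. Singer. Asymptotics of partial density functions for divisors. *J. Geom. Anal.* 27, 2017.

[16] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 1957.

## Appendix A: Proof

Write $\psi(x)=\mathbb P(|\mathcal N(0,1)|\le x)$. We use Šidák's inequality [3]: for any centered Gaussian vector $Z$ with unit variances and any $x_j\ge0$,

$$
\mathbb P(|Z_j|\le x_j\ \text{ for all } j)\ge\prod_j\psi(x_j). \tag{10}
$$

### A.1 Proof of Theorem 1

Let $\ell_j(z)=\langle z,u_j\rangle$, a complex-linear form on $\mathbb C^r$, and let $a=\sum_ja_j$.

**Step 1: Kernels of polynomial spaces.** Let $\mathcal H_N$ be the space of homogeneous complex polynomials of degree $N$ on $\mathbb C^r$, with norm $\|P\|^2=\mathbb E|P(\omega)|^2$. Its dimension is $D_N=\binom{N+r-1}{r-1}$. For a subspace $\mathcal V$ with orthonormal basis $(e_i)$, define

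$$
B_{\mathcal V}(z)=\sum_i|e_i(z)|^2=\sup\{|P(z)|^2:\ P\in\mathcal V,\ \|P\|\le1\}.
$$

The two expressions agree by the Cauchy–Schwarz inequality. The first gives $\mathbb EB_{\mathcal V}(\omega)=\dim\mathcal V$. The second gives $B_{\mathcal V}\le B_{\mathcal V'}$ whenever $\mathcal V\subset\mathcal V'$.

**Step 2: One hyperplane.** Put $n_j=\lceil Na_j\rceil$. Since $a<1$, we have $\sum_jn_j\le N$ for large $N$. Let $\mathcal V_j$ consist of the polynomials in $\mathcal H_N$ that are divisible by $\ell_j^{n_j}$.

To compute $B_{\mathcal V_j}$, choose unitary coordinates in which $\ell_j(z)=z_1$. The monomials $z^\kappa$ with $|\kappa|=N$ are orthogonal, by invariance under rotation of each coordinate. Since $(|\omega_1|^2,\dots,|\omega_r|^2)$ is uniform on the simplex,

$$
\|z^\kappa\|^2=\frac{(r-1)!\,\kappa!}{(N+r-1)!}=\frac{\kappa!}{N!\,D_N}.
$$

The space $\mathcal V_j$ is spanned by the monomials with $\kappa_1\ge n_j$. For a unit vector $z$, therefore,

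$$
B_{\mathcal V_j}(z)=D_N\sum_{|\kappa|=N,\ \kappa_1\ge n_j}\frac{N!}{\kappa!}|z^\kappa|^2=D_N\,\pi_{N,j}(z),
$$

where $\pi_{N,j}(z)$ is the probability that a $\mathrm{Binomial}(N,|\ell_j(z)|^2)$ variable is at least $n_j$.

**Step 3: All hyperplanes together.** Let

$$
\mathcal V=\Big(\prod_j\ell_j^{n_j}\Big)\,\mathcal H_{N-\sum_jn_j}.
$$

Multiplication by a nonzero polynomial is injective, so $\dim\mathcal V=D_{N-\sum_jn_j}$. Also $\mathcal V\subset\mathcal V_j$ for every $j$. Steps 1 and 2 give

$$
\frac{D_{N-\sum_jn_j}}{D_N}=\frac{\mathbb EB_{\mathcal V}(\omega)}{D_N}\le\mathbb E\min_j\pi_{N,j}(\omega).
$$

As $N\to\infty$, the left side tends to $(1-a)^{r-1}$. The integrand on the right is at most 1. By the law of large numbers, it tends to 0 whenever $|\ell_j(\omega)|^2<a_j$ for some $j$. The reverse Fatou lemma now gives (5).

**Step 4: Two degrees of freedom.** Write $R_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_j\in\mathbb R^r$, for some $r\ge2$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^r$, and put $\zeta=(g+\mathrm i g')/\sqrt2$. For $k=1$, the vector $(Q_j/2)_j$ has the law of $(|\ell_j(\zeta)|^2)_j$.

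The variable $\|\zeta\|^2$ has the $\mathrm{Gamma}(r,1)$ law and is independent of the uniform direction $\zeta/\|\zeta\|$. For arbitrary $a_j\ge0$ with sum $a$, condition on $\|\zeta\|^2=x>a$ and apply (5) with thresholds $a_j/x$:

$$
\mathbb P(Q_j/2\ge a_j\ \text{ for all } j)\ge\int_a^\infty\Big(1-\frac ax\Big)^{r-1}\frac{x^{r-1}e^{-x}}{(r-1)!}\,dx=e^{-a}=\prod_j\mathbb P(Q_j/2\ge a_j).
$$

Now write $h_j(x)=\int_0^1\mathbf 1\{h_j(x)>t_j\}\,dt_j$. Each set $\{h_j>t_j\}$ is empty or a half-line, and $Q_j$ has no atoms. Integrating the last display over $t_1,\dots,t_m$ proves (6) for $k=1$.

**Step 5: Induction on $k$.** Write $Q_j=Q_j'+Q_j''$, where $Q'$ comes from $Y^{(1)},Y^{(2)}$ and $Q''$ from the remaining vectors. Conditionally on $Q''$, apply Step 4 to the functions $h_j(\cdot+Q_j'')$. This gives

$$
\mathbb E\prod_jh_j(Q_j)\ge\mathbb E\prod_j\tilde h_j(Q_j''),\qquad \tilde h_j(x)=\mathbb E\,h_j(\chi_2^2+x).
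$$

The $\tilde h_j$ are nondecreasing with values in $[0,1]$, and $\mathbb E\tilde h_j(Q_j'')=\mathbb Eh_j(Q_j)$. The induction hypothesis completes the proof. ∎

### A.2 Proof of Theorem 2

By rescaling the coordinates, we may assume that $\Sigma=R$ is a correlation matrix. An orthogonal transformation of the $K$ observations gives independent $\mathcal N(0,R)$ vectors $Z,Y^{(1)},\dots,Y^{(\nu)}$ such that

$$
Z=\sqrt K(\bar X-\mu),\qquad \nu s_j^2=\sum_{l=1}^\nu (Y_j^{(l)})^2 .
$$

Let $h_j(x)=\psi(c_j\sqrt{x/\nu})$. This function is nondecreasing, and $\mathbb Eh_j(\chi_\nu^2)=G(c_j)$. Conditioning on the $Y^{(l)}$ and using (10),

$$
\mathbb P(|T_j|\le c_j\ \text{ for all } j)\ge\mathbb E\prod_jh_j(\nu s_j^2). \tag{11}
$$

**Step 1: Odd $K$.** Here $\nu$ is even, so (7) follows from (11) and (6).

**Step 2: Even $K\ge4$.** Condition on $Y^{(\nu)}$ and apply (6) to the other $\nu-1$ vectors. The right side of (11) is then at least $\mathbb E\prod_j(1-U_j)$, where

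$$
U_j=1-\mathbb E\big[h_j\big(\chi^2_{\nu-1}+(Y_j^{(\nu)})^2\big)\,\big|\,Y^{(\nu)}\big].
$$

We have $\mathbb EU_j=p(c_j)$. Monotonicity of $h_j$ gives $0\le U_j\le q(c_j)<1$. Hence

$$
\log(1-U_j)\ge-\frac{U_j}{1-U_j}\ge-\frac{U_j}{1-q(c_j)},
$$

and Jensen's inequality yields (8).

**Step 3: Validity of Algorithm 1.** For odd $K$ this is immediate from (7). For even $K$, note that $c_+\ge c_S$ and that $q$ is decreasing. Thus

$$
\frac{m\,p(c_+)}{1-q(c_+)}\le m\,p(c_S)\le-m\log G(c_S)=-\log(1-\alpha),
$$

and (8) gives coverage at least $1-\alpha$. ∎

### A.3 Proof of Theorem 3

Write $c=c_S$. The density $G'(x)$ is proportional to $(1+x^2/\nu)^{-(\nu+1)/2}$ for $x>0$.

**Step 1: A supporting hyperplane.** Let $\gamma=mcG'(c)/G(c)$. We claim that $0<\gamma\le1$, and that for all $x_1,\dots,x_m\ge0$ with mean $\bar x$,

$$
\prod_jG(x_j)\le(1-\alpha)\Big(1-\gamma+\gamma\frac{\bar x}c\Big). \tag{12}
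$$

The function $x^{\nu+1}G'(x)$ is increasing. Integrating $G'$ over $(c,\infty)$ therefore gives $p(c)\ge cG'(c)/\nu$. By Bernoulli's inequality and the assumption $\alpha\le1/K$,

$$
\gamma\le\nu m\,\frac{p(c)}{G(c)}=\nu m\{(1-\alpha)^{-1/m}-1\}\le\frac{\nu\alpha}{1-\alpha}\le1 .
$$

Next, the density of $\log|T_j|$ is proportional to $e^y(1+e^{2y}/\nu)^{-(\nu+1)/2}$, which is log-concave. Its distribution function $y\mapsto G(e^y)$ is therefore log-concave as well. The tangent at $y=\log c$ gives $G(x)\le G(c)(x/c)^{\gamma/m}$. Multiplying these bounds and using the arithmetic–geometric mean inequality,

$$
\prod_jG(x_j)\le(1-\alpha)(\bar x/c)^\gamma .
$$

Since $x^\gamma\le1-\gamma+\gamma x$, this proves (12).

**Step 2: A prior.** Fix a valid method with $\mathcal W<\infty$. Let $\Lambda>4$ and $\tau^2=\Lambda e^{2\Lambda}$. Take $\Sigma$ diagonal and draw, independently over $j$,

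$$
\log\sigma_j\sim\mathrm{Uniform}[-\Lambda,\Lambda],\qquad \mu_j\mid\sigma_j\sim\mathcal N(0,\tau^2-\sigma_j^2/K).
$$

Let $\mathcal D$ denote the observations together with the method's random seed. Given $\mathcal D$ and $\sigma$, the $\mu_j$ are independent and normal, with variances

$$
\frac{\sigma_j^2}K\Big(1-\frac{\sigma_j^2}{K\tau^2}\Big). \tag{13}
$$

These are at least $\sigma_j^2/(K\theta^2)$, where $\theta=(1-1/\Lambda)^{-1/2}$. Define

$$
V_j=s_j/\sigma_j,\qquad C_j=\theta\sqrt K\,w_j/s_j,\qquad \bar C=\frac1m\sum_jC_j .
$$

The $C_j$ are functions of $\mathcal D$. Among intervals of a given length, the one centered at the mean has the largest normal probability. Hence

$$
\mathbb P(\text{all intervals cover}\mid\mathcal D,\sigma)\le\prod_j\psi(C_jV_j). \tag{14}
$$

**Step 3: The posterior of the scales.** Let $V$ have the law of $\sqrt{\chi_\nu^2/\nu}$, and put $b=\mathbb EV$. Then $\mathbb E\psi(xV)=G(x)$, and the denominator in (4) equals $b\sigma_j$.

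Under the prior, $\bar X_j\sim\mathcal N(0,\tau^2)$ independently of $\sigma$ and of the residuals. So the posterior of $\sigma$ depends on $\mathcal D$ only through $s_1,\dots,s_m$. We have $\log s_j=\log\sigma_j+\log V_j$, with $\log\sigma_j$ uniform. Given $\mathcal D$, the $V_j$ are therefore independent, and $V_j$ has the law of $V$ conditioned on $|\log s_j-\log V|\le\Lambda$.

Define

$$
\mathcal E=\Big\{\max_j|\log s_j|\le\Lambda-\sqrt\Lambda\Big\},\quad 
P_\Lambda=\mathbb P(|\log V|\le\sqrt\Lambda),\quad 
b_\Lambda=\mathbb E\big[V\mathbf 1\{|\log V|\le\sqrt\Lambda\}\big].
$$

As $\Lambda\to\infty$, we have $\mathbb P(\mathcal E)\to1$, $P_\Lambda\to1$, $b_\Lambda\to b$ and $\theta\to1$. On $\mathcal E$, each conditioning set contains $\{|\log V|\le\sqrt\Lambda\}$. Together with (14), this shows that on $\mathcal E$,

$$
\mathbb P(\text{all intervals cover}\mid\mathcal D)\le P_\Lambda^{-m}\prod_jG(C_j),\qquad \mathbb E[V_j\mid\mathcal D]\ge b_\Lambda . \tag{15}
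$$

**Step 4: The lower bound.** The supremum in (4) is at least the average over the prior. By the second part of (15),

$$
\mathcal W\ge\frac1{m\theta b}\sum_j\mathbb E[C_jV_j]\ge\frac{b_\Lambda}{\theta b}\,\mathbb E[\bar C\,\mathbf 1_{\mathcal E}].
$$

Validity, the first part of (15), and (12) now give

$$
1-\alpha\le\mathbb P(\mathcal E^c)+P_\Lambda^{-m}(1-\alpha)\Big(1-\gamma+\gamma\,\frac{\theta b}{b_\Lambda}\,\frac{\mathcal W}c\Big).
$$

Letting $\Lambda\to\infty$ yields $1\le1-\gamma+\gamma\mathcal W/c$, that is, $\mathcal W\ge c_S$. The upper bounds on $\mathcal W^*$ follow from Theorem 2.

**Step 5: Asymptotics.** As $x\to\infty$, the Student density gives $p(x)\sim A_\nu x^{-\nu}$ and $xG'(x)/p(x)\to\nu$. Since $p(c_S)\sim-\log(1-\alpha)/m$, we obtain the equivalent for $c_S$ in (9).

The function $q$ is a rescaled tail of the $t_{\nu-1}$ distribution, so $q(c_S)=O(m^{-(\nu-1)/\nu})$. For even $K$, the definition of $c_+$ gives

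$$
-\log\{1-q(c_S)\}=\int_{c_S}^{c_+}\frac{G'(x)}{p(x)}\,dx=\{\nu+o(1)\}\log\frac{c_+}{c_S}.
$$

Thus $c_+/c_S=1+O(m^{-(\nu-1)/\nu})$, which proves (9). ∎

### A.4 Proof of Theorem 4

Draw the $\sigma_j$ independently and uniformly from $\{1,\rho\}$, and draw $\mu_j\mid\sigma_j\sim\mathcal N(0,\tau^2-\sigma_j^2/K)$ with $\tau^2=2\rho^2$. As in Section A.3, the pairs $(\mu_j,\sigma_j)$ are independent given $\mathcal D$, and the posterior of $\sigma_j$ depends only on $s_j$. The likelihood ratio of $\sigma_j=\rho$ to $\sigma_j=1$ is

$$
\rho^{-\nu}\exp\{\nu s_j^2(1-\rho^{-2})/2\}\ge\rho^{-\nu}.
$$

Hence $\mathbb P(\sigma_j=\rho\mid\mathcal D)\ge\rho^{-\nu}/2$.

Call interval $j$ *narrow* if $\sqrt K w_j\le\rho/2$. When $\sigma_j=\rho$, formula (13) shows that the posterior standard deviation of $\mu_j$ is at least $\rho/(2\sqrt K)$. A narrow interval then misses with probability at least $1-\psi(1)>0.3$. Given $\mathcal D$, each narrow interval therefore misses with probability at least $0.15\rho^{-\nu}=9\alpha/m$, independently of the others.

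Let $\phi$ be the fraction of narrow intervals. By validity and convexity of the exponential,

$$
1-\alpha\le\mathbb E\,e^{-9\alpha\phi}\le1-(1-e^{-9\alpha})\,\mathbb E\phi .
$$

For $0<\alpha\le1/5$ we have $1-e^{-9\alpha}\ge4\alpha$, so $\mathbb E\phi\le1/4$. In expectation, at least a quarter of the coordinates thus have $\sigma_j=1$ and an interval that is not narrow. Since $b\le1$, averaging (4) over the prior gives $\mathcal W\ge\frac14\cdot\frac\rho2=\rho/8$. ∎
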